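\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\mbE}{\mathbb{E}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\mcY}{\mathcal{Y}}
\newcommand{\TV}{\mathrm{TV}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The Exchange Rate Between Rao and Gaussian Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Rao differential privacy and Gaussian differential privacy (GDP) assign the same budget to the Gaussian mechanism and compose by the same rule. It has been conjectured that they measure the same thing. We determine, up to universal constants, how many records a $\mu$-GDP mechanism needs to reproduce the output of a worst-case $\theta$-Rao private mechanism on $n$ records. For $1/n\ll\theta\ll1/\sqrt n$, small $\mu$, and a number of outputs $K$ that is at least a fixed power of $n$, the answer is
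\[
\frac{n\sqrt{\log K}}{\mu\,\log\big(1/(n\theta^2)\big)}.
\]
The Rao budget enters only through a logarithm, and at equal budgets the sample size can be squared. The logarithm comes from a general law. A guarantee with privacy profile $\delta(\cdot)$ is worth the pure privacy budget $\epsilon$ at which $\delta(\epsilon)$ falls below $e^{-1/\epsilon}/n$. For mechanisms that release public coins and one bit, we prove matching upper and lower bounds for every nondegenerate profile. In this common unit a Rao budget $\theta$ is worth $1/\log(1/(n\theta^2))$, while a Gaussian budget $\theta$ is worth $\theta^{2/3}+\theta\sqrt{\log n}$.
\end{abstract}

\section{Introduction and Motivation}

Differential privacy (DP) \citep{dmns} now comes in many forms, each with its own budget. A curator pays for a budget with data, since a stricter guarantee requires more records for the same analysis. Two definitions are interchangeable for her if whatever can be learned under one can be learned under the other from about as many records.

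\citet{soto} proposed Rao DP, which bounds the Fisher--Rao distance between the output distributions on adjacent datasets. He observed that it agrees with Gaussian DP (GDP) \citep{drs} on the Gaussian mechanism, and that both combine budgets as $\sqrt{\theta_1^2+\theta_2^2}$. The paper closes with the suspicion that the two definitions measure the same thing.

For a fixed mechanism this is easily refuted. As $p\to0$, the Bernoulli distributions with parameters $\theta^2/10$ and $p$ stay within Rao distance $\theta$, while their GDP parameter diverges. Such examples say little, because a slight change to the mechanism repairs them. The substantive question allows the mechanism to be redesigned: \textit{how many records does GDP need to do what Rao DP does with $n$?}

Earlier comparisons of privacy definitions are of two kinds. The first keeps the mechanism fixed and finds the best implied guarantee. Optimal results are known from R\'enyi DP to $f$-DP \citep{riess} and from zero-concentrated DP (zCDP) to GDP \citep{cpa}. The second changes the mechanism. \citet{bgh} show that approximate DP with small enough $\delta$ is equivalent to several notions of stability, which allows $\delta$ to be reduced further. \citet{bpp} show that every privacy measure obeying four axioms is equivalent to approximate DP. Both equivalences hold up to polynomial changes in the sample size. \citet{lwmw} obtain pure DP by post-processing when $\delta$ is tiny relative to the size of the output space. Our results are of the second kind, and they identify the sample size up to constant factors.

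Our contributions are the following.
\begin{enumerate}
\item We determine the exchange rate from Rao DP to GDP, to pure DP, and to approximate DP with small $\delta$ (Theorem~\ref{thm:rao}). There are thresholds at $\theta\asymp1/n$ and $\theta\asymp1/\sqrt n$. Between them, the value of $\theta$ changes the rate by at most a factor of order $\log n$.
\item We give one formula for the value of an arbitrary privacy profile in units of pure DP, and prove that it is tight for one-bit mechanisms (Theorem~\ref{thm:value}).
\item We show that at small $\epsilon$ the cost of $\delta$ need not be logarithmic. Lowering $\delta$ from $n^{-a}$ to $n^{-a-4}$ at the same $\epsilon$ can raise the sample size from $n$ to order $n^2/\log n$ (Corollary~\ref{cor:delta}).
\end{enumerate}

\section{Background}

The record space $\mcX$ and the output space $\mcY$ are finite, $n\ge2$, and logarithms are natural unless marked. We write $a\asymp b$ when $a/b$ lies between two positive universal constants.

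\subsection{Differential Privacy}

A mechanism $f$ on $n$ records assigns a probability mass function $f_D$ on $\mcY$ to each $D\in\mcX^n$. We write $D\sim D'$ if the datasets differ in at most one record. Let $\Phi$ be the standard normal distribution function.

\begin{definition}[\citealp{dmns,dkmmn,drs}]
A mechanism is $(\epsilon,\delta)$-DP if $f_D(E)\le e^\epsilon f_{D'}(E)+\delta$ for all $D\sim D'$ and $E\subset\mcY$. The case $\delta=0$ is pure $\epsilon$-DP. It is $\mu$-GDP if, for all such $D,D',E$,
\[
f_D(E)\le\Phi\big(\Phi^{-1}(f_{D'}(E))+\mu\big).
\]
\end{definition}

The last bound is concave in $f_{D'}(E)$. It therefore extends to randomized tests, and is equivalent to the usual definition by trade-off functions. R\'enyi DP \citep{mironov} bounds the R\'enyi divergence $D_\alpha(f_D\|f_{D'})$ for one order $\alpha$, with $\alpha=1$ giving KL DP \citep{bd}. The definition of $\rho$-zCDP \citep{bs} bounds it by $\rho\alpha$ for all $\alpha>1$.

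Suppose $D$ and $D'$ differ in at most $q$ records, and put $p=f_D(E)$ and $p'=f_{D'}(E)$. Group privacy, followed by Cauchy--Schwarz in the Gaussian case, gives
\begin{equation}\label{eq:group}
p\le e^{q\epsilon}(p'+q\delta)\quad\text{under $(\epsilon,\delta)$-DP},\qquad
p\le e^{q^2\mu^2/2}\sqrt{p'}\quad\text{under $\mu$-GDP}.
\end{equation}
By Jensen's inequality these bounds remain true when $(D,D',E)$ is random and $p,p'$ are replaced by their means.

\subsection{Rao's distance}

On the family of all distributions on $\mcY$, the distance of \citet{rao} is $d_R(p,p')=2\arccos\sum_y\sqrt{p(y)p'(y)}$.

\begin{definition}[\citealp{soto}]
A mechanism is $\theta$-Rao DP if $d_R(f_D,f_{D'})\le\theta$ for all $D\sim D'$.
\end{definition}

Measuring the distance inside a smaller parametric family can only increase it. Our upper bounds thus hold whichever family is used. The mechanisms in our lower bounds have full support, so they are regular members of the categorical family.

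Let $H^2(p,p')=\sum_y(\sqrt{p(y)}-\sqrt{p'(y)})^2$, and let $\TV$ be total variation distance. Then $H=2\sin(d_R/4)$, and
\begin{equation}\label{eq:hell}
\TV\le H\le d_R/2,\qquad d_R^2\le5H^2,\qquad H^2\le2\,\TV.
\end{equation}

\begin{lemma}\label{lem:profile}
A $\theta$-Rao DP mechanism is $(\epsilon,2\theta^2/\epsilon)$-DP for every $\epsilon\in(0,1]$.
\end{lemma}
\begin{proof}
If $p\ge e^\epsilon p'$, then $p-p'\le\coth(\epsilon/4)(\sqrt p-\sqrt{p'})^2$. Sum over such outputs, and use $\coth(\epsilon/4)\le1+4/\epsilon$ and $H^2\le\theta^2/4$.
\end{proof}

\subsection{Simulation}

\begin{definition}
A mechanism $g$ on $N$ records \textit{$\eta$-simulates} a mechanism $f$ on $n$ records if, for every distribution $P$ on $\mcX$,
\[
\TV\big(\mbE_{D\sim P^N}\,g_D,\ \mbE_{D\sim P^n}\,f_D\big)\le\eta.
\]
When $\eta$ is not mentioned it is $1/10$.
\end{definition}

A statistical task specifies a set of correct outputs for each $P$ in some class. A simulator solves every task that $f$ solves, and loses at most $\eta$ in success probability. Each of our lower bounds exhibits a single task that $f$ solves with probability at least $0.89$, and applies to every private mechanism solving it with probability $3/4$. The results can therefore be read in terms of simulation or in terms of tasks.

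We measure the size of the output by $\kappa(f)=\sum_y\max_Df_D(y)$, which is at most $|\mcY|$. A \textit{one-bit mechanism} releases a pair $(\omega,b)$, where $b\in\{0,1\}$ and the law of $\omega$ does not depend on the data. We think of $\omega$ as public coins. Such a mechanism has $\kappa(f)\le2$.

\section{Exchange Rates}

We ask the simulator to meet one of three \textit{targets}, with $\epsilon,\mu\in(0,1]$ and $\delta\in(0,1/2]$. Given a bound $K\ge2$ on the size of the output, define
\begin{equation}\label{eq:R}
R=\begin{cases}
\sqrt{\log K}/\mu&\text{for the target $\mu$-GDP},\\
(\log K)/\epsilon&\text{for the target $\epsilon$-DP},\\
\log(1/\delta)/\epsilon&\text{for the target $(\epsilon,\delta)$-DP}.
\end{cases}
\end{equation}
Roughly, $R$ is the number of people who must agree on one of $K$ values before the target allows that value to be released. The results of this section are derived in Appendix~\ref{app:main} from the mechanisms of Section~\ref{sec:mech}.

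\subsection{From Rao DP to GDP}

\begin{theorem}\label{thm:rao}
There are universal constants $c,C>0$ with the following property. Let $K\ge n^C$, and fix a target with $R\ge C\log n$. For the target $(\epsilon,\delta)$-DP assume also that $1/K\le\delta\le(\epsilon/n)^C$. Let $N^*$ be the least $N$ such that every $\theta$-Rao DP mechanism on $n$ records with at most $K$ outputs is simulated by a mechanism on $N$ records that meets the target.
\begin{enumerate}
\item[(i)] If $\theta\le c/n$, then $N^*=0$.
\item[(ii)] If $C/n\le\theta\le c/\sqrt n$, then
\[
N^*\asymp\frac{nR}{\log\big(1/(n\theta^2)\big)}.
\]
\item[(iii)] If $\theta\ge C/\sqrt n$, then $N^*\ge c\sqrt K$ for GDP and pure DP, and $N^*\ge c\min\{\sqrt K,1/\delta\}$ for approximate DP.
\end{enumerate}
\end{theorem}

Below the threshold $1/\sqrt n$, everything that can be learned under Rao DP can thus be learned under GDP, at a cost that depends only mildly on the output space. In this qualitative sense the conjecture of \citet{soto} is correct. Quantitatively it fails by a polynomial factor. Take $\mu=\theta=C/n$ and $K=\lceil n^C\rceil$. Then GDP needs order $n^2/\sqrt{\log n}$ records to match Rao DP on $n$ records.

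\subsection{The Value of a Privacy Profile}

A \textit{privacy profile} \citep{bbg} is a nonincreasing function $\delta:[0,\infty)\to[0,1]$. A mechanism has this profile if it is $(\epsilon,\delta(\epsilon))$-DP for every $\epsilon\ge0$. Every symmetric $f$-DP guarantee can be written in this way \citep{drs}.

\begin{definition}
The \textit{value} of a profile on $n$ records is
\[
\epsilon^*=\inf\big\{\epsilon>0:\ n\,\delta(\epsilon)\le e^{-1/\epsilon}\big\}.
\]
\end{definition}

By subsampling, a pure $\epsilon_0$-DP mechanism can be run under a smaller budget $\epsilon$ with order $n\epsilon_0/\epsilon$ records. The next theorem says that a general guarantee converts at the same rate as the pure budget $\epsilon^*$.

\begin{theorem}\label{thm:value}
There are universal constants $c,C>0$ with the following property. Consider a profile with $\delta(C/n)\ge C/n$ and $\epsilon^*\le c$, and let $0<\epsilon\le c\min\{\epsilon^*,1/\log n\}$. Let $N^*$ be the least $N$ such that every one-bit mechanism on $n$ records with this profile is simulated by an $\epsilon$-DP mechanism on $N$ records. Then
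\[
N^*\asymp n\,\epsilon^*/\epsilon.
\]
The same conclusion holds for each guarantee in Table~\ref{tab:value}, with the listed value in place of $\epsilon^*$.
\end{theorem}

Some condition like $\delta(C/n)\ge C/n$ is necessary, since a mechanism with $\delta(0)\ll1/n$ nearly ignores its data. The upper bound extends to all output spaces and all three targets, as Theorem~\ref{thm:convert} shows.

\begin{table}[h]
\centering
\caption{Values of privacy guarantees on $n$ records, up to constants. We assume that $n\epsilon_0$ and $n\theta$ exceed a large constant, that the logarithms are positive, and that the value is below a small constant. In the R\'enyi row the constants depend on the order.}
\label{tab:value}
\medskip
\begin{tabular}{|c|c|c|}
\hline
&Budget&Value\\\hline
Pure DP&$\epsilon_0$&$\epsilon_0$\\
GDP&$\theta$&$\theta^{2/3}+\theta\sqrt{\log n}$\\
zCDP&$\theta^2/2$&$\theta^{2/3}+\theta\sqrt{\log n}$\\
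Approximate DP&$(\epsilon_0,\delta_0)$&$\epsilon_0+1/\log(1/(n\delta_0))$\\
KL DP, R\'enyi DP of fixed order&$\theta^2$&$1/\log(1/(n\theta^2))$\\
Rao DP&$\theta$&$1/\log(1/(n\theta^2))$\\\hline
\end{tabular}
\end{table}

The table places Rao DP with KL DP and R\'enyi DP, and apart from GDP. It also refines the rule of thumb $\delta\ll1/n$. For an $(\epsilon,\delta)$ guarantee to be worth its nominal $\epsilon$, the quantity $n\delta$ must be exponentially small in $1/\epsilon$. Short of that, polynomial changes in $\delta$ can have polynomial effects.

\begin{corollary}\label{cor:delta}
There is a universal constant $C_0$ such that the following holds for every $a\ge2$ and all large $n$. Let $\epsilon=C_0/n$. There is a one-bit $(\epsilon,n^{-a})$-DP mechanism on $n$ records for which the smallest sample size of an $(\epsilon,n^{-a-4})$-DP simulator is $\Theta_a(n^2/\log n)$.
\end{corollary}

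\section{Mechanisms}\label{sec:mech}

We use three mechanisms. The first gives the upper bounds. The other two are the hard instances below and above the threshold $1/\sqrt n$.

\subsection{Deletion mechanism}

Let $f$ be a mechanism on $n$ records, and let $D\in\mcX^N$. For $J\subset[N]$ with $|J|\ge n$, let $F_D(J;y)$ be the probability that $f$ outputs $y$ on a uniformly random ordered sample of $n$ records, drawn without replacement from those indexed by $J$. Fix an integer $k\ge1$, and call $J$ \textit{large} if $|J|\ge N-k$. Define
\[
\ell_D(y)=\min_{J\text{ large}}F_D(J;y),\qquad h_D(y)=\max_{J\text{ large}}F_D(J;y).
\]
The deleted records may depend on $y$. The following lemma shows that both envelopes nevertheless have mass close to one.

\begin{lemma}\label{lem:envelope}
Let $f$ be $(\epsilon_0,\delta_0)$-DP with $\epsilon_0\le1$. Let $N\ge4\max\{n,k\}$ and $t=nk/N$. For every $D$,
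\[
\sum_y\ell_D(y)\ge e^{-4\epsilon_0t}-2n\delta_0e^{4t},\qquad
\sum_yh_D(y)\le e^{4\epsilon_0t}\big(1+2n\delta_0e^{4t}\big).
\]
\end{lemma}

\begin{proof}
Fix $D$ and $y$, and write $F(J)=F_D(J;y)$. A \textit{swap in $J$} consists of a uniform tuple $(s_1,\dots,s_n,s')$ of distinct elements of $J$ and an independent uniform position $i\in[n]$. Write $\mbE_J$ for the mean over swaps in $J$. Let $p$ be the probability that $f$ outputs $y$ on the records $(s_1,\dots,s_n)$, and let $p'$ be this probability after $s_i$ is replaced by $s'$. Put
\[
b_y=(p-e^{\epsilon_0}p')_++(p'-e^{\epsilon_0}p)_+.
\]
For every swap we have $\sum_yb_y\le2\delta_0$ and $|p-p'|\le2\epsilon_0\min\{p,p'\}+b_y$.

Let $J$ be large and $j\in J$. Given $s_i=j$, the first sample is uniform among the samples containing $j$, and the second is uniform among those avoiding $j$. A sample contains $j$ with probability $n/|J|$, so
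\[
F(J)-F(J\setminus\{j\})=\frac n{|J|}\,\mbE_J[\,p-p'\mid s_i=j\,].
\]
Both $F(J)$ and $F(J\setminus\{j\})$ are convex combinations of the conditional means of $p$ and $p'$. Each is therefore at least the conditional mean of $\min\{p,p'\}$. The event $s_i=j$ has probability $1/|J|$, and $|J|\ge N/2$. Hence
\[
|F(J)-F(J\setminus\{j\})|\le\frac{4n\epsilon_0}N\min\{F(J),F(J\setminus\{j\})\}+n\,\mbE_J\big[b_y\mathbf 1\{s_i=j\}\big].
\]
The law of a swap in $J$ has density at most
\[
\prod_{l=0}^n\frac{N-l}{|J|-l}\le\Big(1+\frac{2k}N\Big)^{n+1}\le e^{4t}
\]
with respect to the law of a swap in $[N]$. The last term above is thus at most $ne^{4t}\,\mbE_{[N]}[b_y\mathbf 1\{s_i=j\}]$.

Now pass from $[N]$ to a large set $J$ by deleting one index at a time. There are at most $k$ steps, and the events $\{s_i=j\}$ belonging to different steps are disjoint. With $\beta_y=ne^{4t}\,\mbE_{[N]}b_y$, we obtain
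\[
F([N])\le e^{4\epsilon_0t}\big(F(J)+\beta_y\big),\qquad F(J)\le e^{4\epsilon_0t}\big(F([N])+\beta_y\big).
\]
The quantity $\beta_y$ does not depend on $J$. Take the minimum or maximum over $J$ and sum over $y$.
\end{proof}

The lemma is useful for $t$ up to the order of $\min\{1/\epsilon_0,\log(1/(n\delta_0))\}$. Balancing these two limits gives the definition of $\epsilon^*$.

\begin{definition}\label{def:deletion}
Let $\nu(y)=\max_{D\in\mcX^n}f_D(y)$. For $0<u\le\nu(y)$, the \textit{depth} $d_D(y,u)$ is the smallest size of a subset of $[N]$ that meets every large $J$ with $F_D(J;y)\ge u$. Given a nondecreasing function $G:[0,k+1]\to[0,1]$, the \textit{deletion mechanism} is
\[
g_D(y)\ \propto\ \int_0^{\nu(y)}G\big(d_D(y,u)\big)\,du.
\]
\end{definition}

\begin{theorem}\label{thm:convert}
For every $\eta>0$ there are $c_\eta,C_\eta>0$ with the following property. Let $f$ be an $(\epsilon_0,\delta_0)$-DP mechanism on $n$ records with
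\[
0<\epsilon_0\le c_\eta,\qquad n\delta_0\le e^{-1/\epsilon_0},\qquad\kappa(f)\le K.
\]
For each target in \eqref{eq:R} and each $N\ge C_\eta(n+R+n\epsilon_0R)$, some deletion mechanism on $N$ records meets the target and $\eta$-simulates $f$.
\end{theorem}

The proof is in Appendix~\ref{app:convert}. The depth adapts the shifted inverse mechanism of \citet{fdy} and the monotonization of \citet{lrss}, applied here to the likelihood of each output. Stability of a private algorithm under deletions was used for a different conversion by \citet{gkkmmz}.

\subsection{Voting mechanism}

The lower bound comes from the following task. A long secret vector is spread over a population so that each entry appears in only about $r$ sampled records. The curator must report any one entry. The targets forbid this until some entry appears in many more records. Rao DP permits it, because a small fraction of the population can disturb only an exponentially small fraction of the entries.

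Let $r$ be a positive multiple of $4$, and let $n\ge\max\{20r,2\cdot10^5\}$. Put
\[
w=\lfloor n/(20r)\rfloor,\qquad m=rw,\qquad M=\lceil6mwe^r\rceil.
\]
Then
\begin{equation}\label{eq:sizes}
n/40\le m\le n/20,\qquad w\ge n/(40r),\qquad M\le n^2e^r/200.
\end{equation}
A \textit{type} is an element of the array $[r]\times[w]$. A \textit{committee} is a set containing one type from each of the $r$ rows.

\begin{lemma}\label{lem:sampler}
There are committees $\Gamma_1,\dots,\Gamma_M$ such that, for every type $i$ and every set $B$ of at most $0.0015m$ types,
\[
\frac1M\,\#\big\{\omega:\ i\in\Gamma_\omega,\ |\Gamma_\omega\cap B|>r/4\big\}\le\frac{2e^{-r}}w.
\]
\end{lemma}
\begin{proof}
A uniform committee contains $i$ with probability $1/w$. The number of its other members lying in $B$ is a sum of independent indicators with mean at most $0.0015r$. This sum reaches $r/4$ with probability at most $(0.006e)^{r/4}\le e^{-r}$. Draw $M$ committees independently. By Chernoff's bound, the inequality fails for a given pair $(i,B)$ with probability at most $\exp(-Me^{-r}/(3w))\le e^{-2m}$. There are at most $m2^m$ pairs.
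\end{proof}

Fix such committees and an alphabet $\mcA$ with $|\mcA|\ge2$. A record consists of a type $i$ together with a \textit{vote} in $\mcA$ for each $\omega$ such that $i\in\Gamma_\omega$. For $v\in\mcA^M$, let $x_i(v)$ be the record of type $i$ whose vote for each such $\omega$ is $v_\omega$. Let $P_v$ be uniform on these $m$ records. The \textit{voting task} is to output a pair of the form $(\omega,v_\omega)$, given a sample from $P_v$.

\begin{definition}
Given any dataset $D$ of $n$ records, keep only the first record of each type. Call a type \textit{bad for $v$} if it has no record or if its kept record differs from $x_i(v)$. Let $\Delta_D$ be the minimum over $v$ of the number of bad types. Let $c_D(\omega,a)$ be the number of kept records that vote $a$ for $\omega$. Put
\[
\psi_D=0.9\Big(1-\frac{1000\Delta_D}m\Big)_+^2,\qquad
s_D(\omega,a)=\min\Big\{1,\Big(\frac{4c_D(\omega,a)}r-2\Big)_+\Big\}.
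\]
The \textit{voting mechanism} draws $\omega$ uniformly from $[M]$ and releases $(\omega,a)$, where $a$ has conditional probability
\[
\psi_Ds_D(\omega,a)+\frac{1-\psi_D\sum_{a'}s_D(\omega,a')}{|\mcA|}.
\]
\end{definition}

Only a strict majority has positive weight $s_D$. The formula therefore defines a probability distribution, and it has full support.

\begin{theorem}\label{thm:vote}
The voting mechanism solves the voting task with probability at least $0.89$ for every $v$. Moreover, for a universal constant $C_0\ge1$:
\begin{enumerate}
\item[(a)] it is $\theta$-Rao DP whenever $\theta^2\ge C_0(n^{-2}+re^{-r}/n)$;
\item[(b)] if $|\mcA|=2$, it is a one-bit mechanism that is both $(C_0/r,0)$-DP and $(C_0/n,\,C_0re^{-r}/n)$-DP.
\end{enumerate}
\end{theorem}

\begin{proof}
Under $P_v^n$, a given type is missing with probability at most $e^{-20}$. Hence $\mbE\psi_D\ge0.9(1-2000e^{-20})$. We have $s_D(\omega,v_\omega)=1$ unless more than a quarter of $\Gamma_\omega$ is missing, which has probability at most $4e^{-20}$. The success probability is at least $\mbE[\psi_Ds_D(\omega,v_\omega)]\ge0.89$.

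For privacy, let $D\sim D'$ be arbitrary. Their kept records differ on a set $I$ of at most two types. Thus $|\Delta_D-\Delta_{D'}|\le2$. Since $\psi\le0.9$, each of $\psi$, $\sqrt\psi$ and $\sqrt{1-\psi}$ changes by $O(1/n)$. If $\psi_D=\psi_{D'}=0$, the output laws coincide. Otherwise we may assume that $\Delta_D<m/1000$.

Choose $v$ attaining $\Delta_D$, and let $B$ consist of $I$ and the types that are bad for $v$ in $D$. As $m\ge5000$, we have $|B|\le0.0015m$. Call $\omega$ \textit{exceptional} if $\Gamma_\omega$ meets $I$ and $|\Gamma_\omega\cap B|>r/4$. By Lemma~\ref{lem:sampler}, the fraction of exceptional $\omega$ is at most
\[
\gamma=4e^{-r}/w\le160\,re^{-r}/n.
\]
For every other $\omega$ we have $s_D(\omega,\cdot)=s_{D'}(\omega,\cdot)$. Indeed, either no vote for $\omega$ changes, or $v_\omega$ has at least $3r/4$ votes in both datasets. Given such an $\omega$, the two output laws are the images of $\mathrm{Bernoulli}(\psi_D)$ and $\mathrm{Bernoulli}(\psi_{D'})$ under one Markov kernel. Their squared Hellinger distance is therefore $O(n^{-2})$. Averaging over $\omega$ gives $H^2\le O(n^{-2})+2\gamma$, and (a) follows from \eqref{eq:hell}.

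If $\mcA=\{0,1\}$, the conditional probability of $a=1$ is
\[
\tfrac12+\tfrac12\psi_D\big(s_D(\omega,1)-s_D(\omega,0)\big)\in[0.05,0.95].
\]
It changes by $O(1/n)$ when $\omega$ is not exceptional. It always changes by $O(1/r)$, because each $s_D(\omega,a)$ changes by at most $8/r$. This proves (b).
\end{proof}

The matching obstruction is a packing-type argument, in the spirit of \citet{ht}.

\begin{theorem}\label{thm:pack}
Suppose that a mechanism $g$ on $N$ records solves the voting task with probability at least $3/4$ for every $v$. Put
\[
q=\big\lceil\max\{6N/w,\ \log_2(8M)\}\big\rceil.
\]
If $g$ is $(\epsilon,\delta)$-DP, then $\frac58\le e^{q\epsilon}\big(|\mcA|^{-1}+Mq\delta\big)$. If $g$ is $\mu$-GDP, then $q^2\mu^2\ge\log\big(|\mcA|/(3M)\big)$.
\end{theorem}

\begin{proof}
Take $v$ uniform. The types of the sampled records are independent of $v$. The number of records with type in $\Gamma_\omega$ is binomial with mean $N/w$. Since $q\ge6N/w$, it exceeds $q$ with probability at most $2^{-q}\le1/(8M)$. We can therefore fix a sequence of types for which every committee has at most $q$ records and the success probability, averaged over $v$, is at least $5/8$. Let $D(v)$ be the resulting dataset.

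Draw $\omega$ uniformly and independently of $v$. Obtain $v'$ from $v$ by resampling $v_\omega$. Then $D(v)$ and $D(v')$ differ in at most $q$ records. Let $E=\{(\omega,v_\omega)\}$. The success guarantee gives $\mbE\,g_{D(v)}(E)\ge5/(8M)$. The vector $v'$ is independent of the uniform pair $(\omega,v_\omega)$, so $\mbE\,g_{D(v')}(E)=1/(M|\mcA|)$. Both claims now follow from \eqref{eq:group}.
\end{proof}

Spreading symbols along a sampler is a standard device in coding theory \citep{abnnr}. The factor $\psi_D$ is a smooth form of propose-test-release \citep{dl}.

\subsection{Sampling mechanism}

Above the threshold $1/\sqrt n$, Rao DP admits the familiar mechanism that publishes a random record.

\begin{definition}
Let $\mcX=\mcY=[K]$. The \textit{sampling mechanism} releases a uniformly chosen record with probability $0.9$, and a uniform element of $[K]$ otherwise.
\end{definition}

\begin{theorem}\label{thm:sample}
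The sampling mechanism is $\sqrt{10/n}$-Rao DP. Let $K\ge100$. Every simulator meeting the GDP or pure DP target has $N=\Omega(\sqrt K)$. Every simulator meeting the approximate DP target has $N=\Omega(\min\{\sqrt K,1/\delta\})$.
\end{theorem}

\begin{proof}
Adjacent output laws have $\TV\le1/n$, so \eqref{eq:hell} gives the first claim. A simulator outputs an element of the support of $P$ with probability at least $3/4$.

Let $P$ be uniform on a list of $s=\lfloor K/100\rfloor$ independent uniform elements of $[K]$. We may assume $N\le\sqrt s/4$. The sampled list positions are then distinct with probability at least $31/32$. Given distinct positions, the records are independent and uniform, and the output equals an unsampled list entry with probability at most $1/100$.

If record $j$ is replaced by an independent copy, the output equals the original record $j$ with probability $1/K$. By \eqref{eq:group}, without this replacement the probability is at most $\sqrt{e/K}$ under GDP, and at most $e(1/K+\delta)$ under the other targets. Calling this bound $p$, we get $3/4\le1/32+1/100+Np$.
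\end{proof}

\section{Discussion}

Rao DP and GDP agree on the Gaussian mechanism, but their budgets buy very different things. Rao DP controls how much a record matters on average over the outputs. It tolerates a polynomially small fraction of outputs that depend strongly on that record. The voting mechanism shows that this tolerance is enough to publish a fact held by only logarithmically many people. The deletion mechanism shows that, below the threshold $1/\sqrt n$, no mechanism is harder to convert than this one.

Our results have three limitations. The simulators are not computationally efficient. The lower bounds concern worst-case tasks with long records, and particular tasks may convert far more cheaply. Finally, Theorem~\ref{thm:value} is tight for one-bit mechanisms and a pure target. For large output spaces we have determined the exact rate when the source is Rao DP, and for a general profile we give only the upper bound of Theorem~\ref{thm:convert}.

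\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:convert}}\label{app:convert}

Assume $\eta\le1/10$. We construct a $4\eta$-simulator, which suffices after rescaling $\eta$. For each target we will choose $k=O_\eta(R)$ and a function $G$ with
\begin{equation}\label{eq:G}
G(0)\le\eta/K,\qquad G(k+1)\ge1-\eta.
\end{equation}
Take $C_\eta$ large enough that $N\ge4\max\{n,k\}$ and $t=nk/N\le\eta/(16\epsilon_0)$. Then $4\epsilon_0t\le\eta/4$. Also $2n\delta_0e^{4t}\le2e^{-1/(2\epsilon_0)}\le\eta/4$ when $c_\eta$ is small. Lemma~\ref{lem:envelope} gives, for every $D$,
\begin{equation}\label{eq:mass}
\sum_y\ell_D(y)\ge1-\eta,\qquad\sum_yh_D(y)\le1+\eta.
\end{equation}

\paragraph{The depth.} We have $0\le d_D\le k+1$. The depth equals $k+1$ for $u\le\ell_D(y)$, and equals $0$ for $u>h_D(y)$. Suppose $D$ and $D'$ differ in record $j$, and $Z$ is a hitting set for $D$ as in Definition~\ref{def:deletion}. Since $F_D(J;y)=F_{D'}(J;y)$ whenever $j\notin J$, the set $Z\cup\{j\}$ is a hitting set for $D'$. Hence $|d_D-d_{D'}|\le1$ everywhere.

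Give the pairs $(y,u)$ the product of counting measure and Lebesgue measure. The whole space has measure $\kappa(f)\le K$, and $\{d_D>0\}$ has measure at most $1+\eta$.

\paragraph{Accuracy.} Let $W_D(E)=\sum_{y\in E}\int_0^{\nu(y)}G(d_D(y,u))\,du$. By \eqref{eq:G},
\[
(1-\eta)\ell_D(y)\le W_D(\{y\})\le h_D(y)+\eta\nu(y)/K.
\]
With \eqref{eq:mass} this gives $1/2\le W_D(\mcY)\le1+2\eta$. Both $g_D(y)$ and $F_D([N];y)$ are therefore at least $(1-\eta)\ell_D(y)/(1+2\eta)$, and
\[
\TV\big(g_D,F_D([N];\cdot)\big)\le1-\frac{(1-\eta)^2}{1+2\eta}\le4\eta.
\]
Averaging over $D\sim P^N$ shows that $g$ is a $4\eta$-simulator. It remains to choose $k$ and $G$ and to verify privacy. Fix $D\sim D'$ and $E\subset\mcY$.

\paragraph{Pure DP.} Take $k=\lceil2\log(K/\eta)/\epsilon\rceil$ and $G(d)=e^{\epsilon(d-k-1)/2}$. Then \eqref{eq:G} holds. Both $W_D(E)$ and $W_D(\mcY)$ change by a factor of at most $e^{\epsilon/2}$, so $g$ is $\epsilon$-DP.

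\paragraph{Approximate DP.} Take $k=\lceil2\log(12/\delta)/\epsilon\rceil$. Let $G(0)=0$, and let $G(d)=e^{\epsilon(d-k-1)/2}$ for $d>0$. Then \eqref{eq:G} holds and $G(1)\le\delta/12$. The inequality $G(d_D)\le e^{\epsilon/2}G(d_{D'})$ fails only where $d_D=1$ and $d_{D'}=0$, a set of measure at most $2$. Thus
\[
W_D(E)\le e^{\epsilon/2}W_{D'}(E)+\delta/6.
\]
The same inequality with $D$ and $D'$ exchanged gives $W_{D'}(\mcY)/W_D(\mcY)\le e^{\epsilon/2}+\delta/3$. Therefore
\[
g_D(E)\le e^{\epsilon/2}\big(e^{\epsilon/2}+\delta/3\big)g_{D'}(E)+\delta/3\le e^\epsilon g_{D'}(E)+\delta.
\]

\paragraph{GDP.} Take $\sigma=\mu/9$, $z=\sqrt{2\log(K/\eta)}$, $k=\lceil2z/\sigma\rceil$ and $G(d)=\Phi(\sigma d-z)$. Then \eqref{eq:G} holds, and in fact $G(k)\ge1-\eta$.

For $s\in[0,1]$ put $d_s=(1-s)d_D+sd_{D'}$, and define $W_s$ from $d_s$ as before. The set $U=\{d_D>0\}\cup\{d_{D'}>0\}$ has measure at most $2+2\eta$. Outside $U$ we have $d_s=0$, and for $u\le\ell_D(y)$ we have $d_s\ge k$. Hence $1/2\le W_s(\mcY)\le3$.

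Let $\mathcal I=\Phi'\circ\Phi^{-1}$. This function is concave, is symmetric about $1/2$, and vanishes at $0$. Let $p_s=W_s(E)/W_s(\mcY)$, and suppose that $p_s\le1/2$. Let $U_E$ be the part of $U$ with $y\in E$. It has measure at most $3$, so Jensen's inequality gives
\[
\Big|\frac d{ds}W_s(E)\Big|\le\sigma\int_{U_E}\mathcal I\big(G(d_s)\big)\le3\sigma\,\mathcal I\Big(\frac13\int_{U_E}G(d_s)\Big)\le3\sigma\,\mathcal I(p_s).
\]
Similarly $|\frac d{ds}W_s(\mcY)|\le3\sigma\,\mathcal I(1/2)$. Concavity gives $p_s\,\mathcal I(1/2)\le\mathcal I(p_s)/2$. It follows that
\[
\Big|\frac{dp_s}{ds}\Big|\le2\Big(3\sigma+\frac32\sigma\Big)\mathcal I(p_s)=\mu\,\mathcal I(p_s).
\]
When $p_s>1/2$, the same bound follows by considering the complement of $E$. Thus $\Phi^{-1}(p_s)$ is $\mu$-Lipschitz in $s$ for every $E$ other than $\emptyset$ and $\mcY$. Comparing $s=0$ with $s=1$ proves $\mu$-GDP. \qed

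\subsection{Proofs of the Main Results}\label{app:main}

In each proof, $C$ is sufficiently large and $c$ is sufficiently small.

\begin{proof}[Proof of Theorem \ref{thm:rao}]
For (i), \eqref{eq:hell} and the triangle inequality show that any two output laws are within total variation distance $n\theta/2\le1/10$. Running the mechanism on a fixed dataset therefore simulates it. Part (iii) is Theorem~\ref{thm:sample}.

For (ii), put $\lambda=\log(1/(n\theta^2))$. Then $2\log(1/c)\le\lambda\le\log n$, so both $\lambda$ and $n$ are large.

\textit{Upper bound.} Let $\epsilon_0=2/\lambda$. By Lemma~\ref{lem:profile}, the mechanism is $(\epsilon_0,\delta_0)$-DP with
\[
n\delta_0=\lambda e^{-\lambda}\le e^{-\lambda/2}=e^{-1/\epsilon_0}.
\]
Theorem~\ref{thm:convert} gives $N^*=O(n+R+nR/\lambda)$. This is $O(nR/\lambda)$, because $\lambda\le\min\{n,R\}$.

\textit{Lower bound.} Use the voting mechanism with $r=4\lceil\lambda\rceil$ and $|\mcA|=\lfloor K/M\rfloor$. It has at most $K$ outputs. We have $C_0/n^2\le\theta^2/2$ and $C_0re^{-r}/n\le e^{-\lambda}/(2n)=\theta^2/2$. The mechanism is thus $\theta$-Rao DP by Theorem~\ref{thm:vote}. By \eqref{eq:sizes} we have $M\le n^6$, and so $|\mcA|/(3M)\ge\sqrt K$.

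A simulator solves the voting task with probability at least $3/4$. We claim that the number $q$ in Theorem~\ref{thm:pack} is at least $R/4$. For GDP that theorem gives $q^2\mu^2\ge\frac12\log K$. For pure DP it gives $q\epsilon\ge\log(5|\mcA|/8)\ge\frac12\log K$. For approximate DP, suppose that $q<R/4$. Then $e^{q\epsilon}\le\delta^{-1/4}$. The assumptions on $\delta$ give
\[
|\mcA|^{-1}\le\sqrt\delta,\qquad Mq\delta\le n^6\delta\log(1/\delta)/\epsilon\le\sqrt\delta.
\]
Theorem~\ref{thm:pack} would then give $5/8\le2\delta^{1/4}$, which is false. This proves the claim.

Since $R\ge C\log n$, we have $\log_2(8M)+1\le R/8$. The definition of $q$ now forces $6N/w\ge R/8$. By \eqref{eq:sizes}, $N=\Omega(nR/\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:value}]
The condition $n\delta(x)\le e^{-1/x}$ holds for all $x>\epsilon^*$ and fails for all $0<x<\epsilon^*$. Since $n\delta(C/n)\ge C>1$, we have $\epsilon^*\ge C/n$. In particular $n$ is large.

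For the upper bound, apply Theorem~\ref{thm:convert} with $\epsilon_0=2\epsilon^*$ and $K=2$. It gives $N^*=O(n+1/\epsilon+n\epsilon^*/\epsilon)=O(n\epsilon^*/\epsilon)$.

For the lower bound, use the voting mechanism with $|\mcA|=2$ and $r=4\lceil C_0/\epsilon^*\rceil$. Then $r\le n/20$, and
\[
C_0/r\le\epsilon^*/2,\qquad C_0re^{-r}\le e^{-2/\epsilon^*}.
\]
We use Theorem~\ref{thm:vote}(b) to check that it is $(x,\delta(x))$-DP for every $x\ge0$.
\begin{itemize}
\item If $x\ge\epsilon^*/2$, it is $(x,0)$-DP.
\item If $C_0/n\le x<\epsilon^*/2$, then $C_0re^{-r}/n\le e^{-2/\epsilon^*}/n<\delta(\epsilon^*/2)\le\delta(x)$.
\item If $x<C_0/n$, then adjacent output laws satisfy $\TV\le2C_0/n\le\delta(C/n)\le\delta(x)$.
\end{itemize}
For an $\epsilon$-DP simulator, Theorem~\ref{thm:pack} gives $q\ge\log(5/4)/\epsilon>0.2/\epsilon$. On the other hand,
\[
\log_2(8M)+1=O(\log n+1/\epsilon^*)\le0.1/\epsilon.
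\]
Hence $6N/w\ge0.1/\epsilon$, and $N=\Omega(n/(r\epsilon))=\Omega(n\epsilon^*/\epsilon)$. The rows of Table~\ref{tab:value} are treated in Appendix~\ref{app:table}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:delta}]
Use the voting mechanism with $|\mcA|=2$ and $r=4\lceil(a\log n)/4\rceil$. By Theorem~\ref{thm:vote}(b), it is $(C_0/n,n^{-a})$-DP for large $n$. By \eqref{eq:sizes}, $M\le n^{a+2}$.

Consider an $(\epsilon,n^{-a-4})$-DP simulator. If $q\epsilon\le0.1$, then $q\le n$, and Theorem~\ref{thm:pack} gives $5/8\le e^{0.1}(1/2+1/n)$. This is false for large $n$. Hence $q=\Omega(n)$, and $N=\Omega(wn)=\Omega_a(n^2/\log n)$.

Conversely, the mechanism satisfies the hypotheses of Theorem~\ref{thm:convert} with $\epsilon_0=1/\log n$ and $K=2$. Thus $O(n^2/\log n)$ records suffice, even under pure $\epsilon$-DP.
\end{proof}

\section{Differential Privacy Details}\label{app:table}

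Here we verify the rows of Table~\ref{tab:value}.

\paragraph{Pure and approximate DP.} The guarantee $(\epsilon_0,\delta_0)$ is the profile equal to $1$ on $[0,\epsilon_0)$ and to $\delta_0$ afterwards. Its value is $\max\{\epsilon_0,1/\log(1/(n\delta_0))\}$, which is $\epsilon_0$ when $\delta_0=0$.

\paragraph{GDP and zCDP.} The guarantee $\theta$-GDP is equivalent to the profile $\delta(x)=\mbE(1-e^{x-L})_+$, where $L\sim N(\theta^2/2,\theta^2)$ \citep{drs}. It implies $(\theta^2/2)$-zCDP. By Markov's inequality, the latter implies $(x,e^{-x^2/(8\theta^2)})$-DP for $x\ge\theta^2$. We have $ne^{-x^2/(8\theta^2)}\le e^{-1/x}$ once $x\ge4\max\{\theta^{2/3},\theta\sqrt{\log n}\}$. Theorem~\ref{thm:convert} then gives the upper bound for both rows.

It suffices to prove the lower bound for GDP. For $0<x\le1$,
\[
\delta(x)\ge(1-e^{-x})\Pr(L\ge2x)\ge c_1x\,e^{-4x^2/\theta^2},
\]
where $c_1>0$ is universal. Take $x=\frac12\max\{\theta^{2/3},\theta\sqrt{\log n}\}$. Then $4x^2/\theta^2\le\log n+1/(2x)$. Hence $n\delta(x)\ge c_1xe^{-1/(2x)}>e^{-1/x}$ when $x$ is small, and so $\epsilon^*\ge x$. The displayed bound also gives $\delta(\theta)=\Omega(\theta)$. Therefore $\delta(C/n)\ge C/n$ when $n\theta$ is large, and the profile meets the hypothesis of Theorem~\ref{thm:value}.

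\paragraph{Rao, KL and R\'enyi DP.} Put $\lambda=\log(1/(n\theta^2))$. For Rao DP, the upper bound is Theorem~\ref{thm:convert} with $\epsilon_0=2/\lambda$ and $K=2$. For the lower bound, take the voting mechanism with $|\mcA|=2$ and $r=4\lceil\lambda\rceil$. It is $\theta$-Rao DP, as in the proof of Theorem~\ref{thm:rao}. The last step of the proof of Theorem~\ref{thm:value} gives $N=\Omega(n/(\lambda\epsilon))$.

Now fix $\alpha\ge1$. We have $H^2\le D_\alpha$, so the upper bound carries over to the guarantee $D_\alpha\le\theta^2$. The binary voting mechanism has likelihood ratios in $[1/19,19]$. On this range $D_\alpha=O_\alpha(H^2)$, so the lower bound carries over as well.

\end{document}
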